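# Noise Amplification in B-Spline Coded Computing: Extremal Knots and Operator-Norm Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—In B-spline assisted coded computing, the master interpolates the results of the non-straggling workers by a spline. Borah, Harshan and Lalitha bounded the operator norm of their natural cubic decoder by $O(N\rho)$, where $N$ is the number of workers and $\rho$ is the ratio of the longest to the shortest knot spacing. We show that the best bound in terms of $\rho$ alone is exactly $1+3\rho^2/(2+2\sqrt3\rho)$. We then study higher degrees. Periodic spline interpolation of degree $2m-1\ge3$, which can be used with Chebyshev evaluation points, has norm at most $2m\rho^{m-1}$. Conversely, for every fixed $\rho>1$ we construct knots on which both the natural and the periodic decoder have norm at least $\rho^m e^{-o(m)}$ as $m\to\infty$. The worst-case periodic norm therefore grows exponentially in $m$, with base exactly $\rho$.

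## I. Introduction

Approximate coded computing protects the evaluation of a non-polynomial function against stragglers. The master places its data on a curve, the workers evaluate the function along that curve, and the master interpolates the results that arrive in time. The interpolant may be rational [2] or a smoothing spline [3]. The B-spline assisted coded computing (BSCC) scheme of Borah, Harshan and Lalitha [1] is formulated for splines of any degree and analyzed for natural cubic splines.

The central quantity in [1] is the sup-norm $\|T\|$ of the interpolation operator. It is the worst-case factor by which errors in the workers' results are amplified in the reconstructed function. Stragglers make the knots irregular, and [1, Proposition 3 and Theorem 1] accounts for this through the bound $\|T\|\le C_1(N+2)\rho$, where $\rho=h_{\max}/h_{\min}$. We ask what the best bound of this kind is, and how it changes with the degree.

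Approximation theory gives partial answers. For cubic splines, diagonal dominance gives $1+\frac32\rho$; see Cheney and Schurer [4] for the periodic case. For degree $2m-1$, de Boor proved lower bounds from closely spaced knots [5] and upper bounds in terms of $\rho$ [6]. Shadrin [8] and Volkov [9] bounded the $m$th and $(m-1)$th derivatives of the interpolant independently of the knots. The constants in these results depend on $m$, and to our knowledge the growth of $\|T\|$ in $m$ for a given $\rho>1$ had not been determined. For equal spacings it is only logarithmic [7]. Bounds that involve ratios of adjacent spacings [13] address a different question.

### A. Contributions

We find the exact worst-case norm of the natural cubic decoder for each $\rho$, and show that one long gap among short ones is asymptotically extremal (Theorem 1). For periodic splines of every odd degree $2m-1\ge3$, we prove the explicit bound $2m\rho^{m-1}$ (Theorem 2). Our main example shows that the base $\rho$ in this bound cannot be lowered for any $\rho>1$ (Theorem 3). The example also applies to the natural end conditions of [1]. Thus spacings that differ by only one percent can make high-degree decoding exponentially unstable.

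For fixed $m$, the exponent $m-1$ is already suggested by [5], [8], [9], and we claim no novelty for it. The new results are the exact cubic value and the dependence on the degree.

## II. Preliminaries on Splines

Let $t_0<\dots<t_M$ be knots. The intervals between consecutive knots are called *gaps*. Their extreme lengths are $h_{\min}$ and $h_{\max}$, and $h_{\max}/h_{\min}$ is the *mesh ratio*. A spline of degree $p$ is a $C^{p-1}$ function that is a polynomial of degree at most $p$ on each gap. At a *double knot*, only $C^{p-2}$ is required. Throughout, $m\ge2$.

**Definition 1.** A spline $s$ of degree $2m-1$ is

- *natural* if $s^{(l)}(t_0)=s^{(l)}(t_M)=0$ for $m\le l\le2m-2$;
- *periodic* if $s^{(l)}(t_0)=s^{(l)}(t_M)$ for $0\le l\le2m-2$;
- *flat-ended* if $s^{(l)}(t_0)=s^{(l)}(t_M)=0$ for $0\le l<m$.

Each type is uniquely determined by its values at the knots, provided $M+1\ge m$ in the natural case. These values are arbitrary, apart from the end conditions just listed. Integration by parts gives

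$$\int s^{(m)}e^{(m)}=0 \tag{1}$$

for every $e\in H^m$ that vanishes at all knots, provided that $s$ is natural, or $s$ and $e$ are periodic, or $e$ has $m$-fold zeros at both ends.

We use the standard zero count for splines.

**Lemma 1** ([12, Section 4.7]). *Suppose a spline of degree $p$ with $M$ gaps does not vanish identically on any gap. Then it has at most $M+p-1$ zeros, counted with multiplicity. If one interior knot is double, it has at most $M+p$.*

Its hypothesis is checked by *propagation*. If a spline vanishes on a gap that ends at a simple knot $t_j$, it is a multiple of $(z-t_j)^p$ on the next gap. If it also vanishes at the next knot, it therefore vanishes on that gap too.

## III. Spline Reconstruction in Coded Computing

### A. Encoding and Computation

The master holds $\mathbf X_0,\dots,\mathbf X_{K-1}$ and forms a curve $u$ with $u(\beta_j)=\mathbf X_j$. Worker $i$ computes $g(\alpha_i)$, where $g=f\circ u$ and $0\le i<N$. At most $S$ workers straggle. Reconstruction is entrywise, so we take $g$ to be scalar.

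### B. Function Reconstruction

The *natural decoder* takes the surviving points $\alpha_i$ as knots and interpolates by a natural spline. For $m=2$ it is the decoder of [1].

A *periodic decoder* is available for the Chebyshev points $\alpha_i=\cos\vartheta_i$, where $\vartheta_i=(2i+1)\pi/(2N)$. Worker $i$ supplies the value of the periodic function $g(\cos\vartheta)$ at $\pm\vartheta_i$. The master interpolates these values by a periodic spline and evaluates it at $\arccos\beta_j$. The encoder and the workers are unchanged.

**Definition 2.** For natural or periodic spline interpolation $T$ on given knots, let

$$\|T\|=\sup\Big\{\max_{t_0\le z\le t_M}|Tg(z)| \;:\; |g(t_k)|\le1\text{ for all }k\Big\}.$$

Let $\Lambda^{\rm nat}_m(\rho)$ and $\Lambda^{\rm per}_m(\rho)$ be the suprema of $\|T\|$ in degree $2m-1$, over all finite knot sets with mesh ratio at most $\rho$.

## IV. Operator-Norm Bounds for BSCC

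We begin with the decoder analyzed in [1].

**Theorem 1.** *For every $\rho\ge1$,*

$$\Lambda_2^{\rm nat}(\rho)=1+\frac{3\rho^2}{2(1+\sqrt3\,\rho)}.$$

*The supremum is approached by one gap of length $\rho$ with a growing number of unit gaps on each side.*

The proof is in Appendix A.

For equally spaced evaluation points, $S$ stragglers give $\rho\le S+1$. As $N\to\infty$ with $S$ fixed, the worst-case norm therefore tends to $\Lambda_2^{\rm nat}(S+1)$, and $S$ consecutive stragglers in the middle achieve this limit.

For higher degrees we have the following bound, which does not involve the number of knots.

**Theorem 2.** *For all $m\ge2$ and $\rho\ge1$,*

$$\Lambda_m^{\rm per}(\rho)\le 2m\,\rho^{m-1}.$$

The proof is in Appendix B.

The exponent of $\rho$ cannot be reduced for any fixed degree. This follows from an elementary example in the spirit of [5].

**Proposition 1.** *Suppose the interior knots include a consecutive block with $m-1$ unit gaps, then one gap of length $\rho$, then $m$ unit gaps. Then natural and periodic interpolation of degree $2m-1$ satisfy*

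$$\|T\|\ge\frac1{4m}\Big(\frac{\rho}{4m}\Big)^{m-1}.$$

The proof is in Appendix C.

Proposition 1 gives nothing when $\rho$ is fixed and $m$ is large. In that regime we use knots whose spacing changes gradually.

**Theorem 3.** *Fix $\rho>1$ and let $n=\lceil m^{1.9}\rceil$. The knots*

$$\{1/i \;:\; i\in\mathbb Z,\ n\le i\le\sqrt\rho\,n\}$$

*have mesh ratio at most $\rho$. For all sufficiently large $m$, natural and periodic interpolation of degree $2m-1$ on these knots satisfy*

$$\|T\|\ge\rho^m\exp(-C_\rho m^{0.95}),$$

*where $C_\rho$ depends only on $\rho$.*

The proof is in Appendix D.

**Corollary 1.** *For every fixed $\rho\ge1$,*

$$\lim_{m\to\infty}\Lambda_m^{\rm per}(\rho)^{1/m}=\rho,\qquad \liminf_{m\to\infty}\Lambda_m^{\rm nat}(\rho)^{1/m}\ge\rho .$$

This follows from Theorems 2 and 3, and from $\|T\|\ge1$ when $\rho=1$.

**Corollary 2.** *Let $N\ge S+2m+3$. The worst-case norm of the periodic decoder of Section III-B, over all sets of at most $S$ stragglers, lies between*

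$$\frac1{4m}\Big(\frac{S+1}{4m}\Big)^{m-1}\quad\text{and}\quad 2m(2S+1)^{m-1}.$$

*Proof.* The points $\pm\vartheta_i$ are equally spaced on the circle and at most $2S$ are lost, so $\rho\le2S+1$. For the lower bound, delete $S$ consecutive points in the middle, and use the B-spline of Appendix C plus its mirror image. ∎

### A. Comparison with Existing Bounds

The value in Theorem 1 is $\frac{\sqrt3}2\rho+\frac12+O(1/\rho)$. It removes the factor $N+2$ from the bound of [1] on $\|T\|$ and improves the classical bound $1+\frac32\rho$. No smaller function of $\rho$ is possible.

By Corollary 1, raising the degree of a periodic decoder by two costs asymptotically $\log_2\rho$ bits of precision on average, on the worst knots. The logarithmic growth for equal spacings [7] thus fails under every fixed tolerance $\rho>1$.

These results concern stability. They should not be substituted into the error inequality of [1, Theorem 2]. That inequality needs an additional boundary term, because natural cubic interpolation does not reproduce $z^2$.

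## V. Future Work

For fixed $\rho>1$, Theorems 2 and 3 differ by a subexponential factor, which we have not determined. For natural splines of degree at least five we have proved lower bounds only. It would also be useful to know the joint dependence on $m$ and $S$ in Corollary 2.

## Appendix

### A. Proof of Theorem 1

We eliminate the slopes one knot at a time, as in the classical analysis of cubic splines [10]. Scale so that all gaps have lengths in $[1,\rho]$. Let $s$ be a natural cubic spline with $|s(t_i)|\le1$, and put $d_i=s'(t_i)$. On a gap of length $h$ with divided difference $\Delta$,

$$hs''(t_i)=6\Delta-4d_i-2d_{i+1},\qquad hs''(t_{i+1})=-6\Delta+2d_i+4d_{i+1}. \tag{2}$$

Elimination from the right gives $s''(t_i)=F_i-\kappa_id_i$, where $F_M=\kappa_M=0$ and

$$\theta=\frac2{4+h\kappa_{i+1}},\qquad \kappa_i=\frac{4-2\theta}h,\qquad F_i=\frac{6(1-\theta)\Delta}h-\theta F_{i+1}. \tag{3}$$

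We claim that

$$0\le\kappa_i\le2\sqrt3,\qquad |F_i|\le2\sqrt3\,\kappa_i. \tag{4}$$

Assume this at $i+1$ and write $\kappa=\kappa_{i+1}$. Then

$$\kappa_i=\frac{12/h+4\kappa}{4+h\kappa}\le\frac{12+4\kappa}{4+\kappa}\le2\sqrt3 .$$

Since $|\Delta|\le2/h$,

$$|F_i|\le\frac{24/h^2+12\kappa/h+4\sqrt3\,\kappa}{4+h\kappa}.$$

This is at most $2\sqrt3\kappa_i$ if $24/h+12\kappa\le24\sqrt3+4\sqrt3h\kappa$. The worst case is $h=1$, where the condition reduces to $\kappa\le2\sqrt3$. This proves (4).

Now fix a gap of length $H$, with end slopes $a$ and $b$. Elimination from both sides, together with (2), gives

$$(4+H\kappa_L)a+2b=6\Delta-HF_L,\qquad 2a+(4+H\kappa_R)b=6\Delta+HF_R. \tag{5}$$

Both $(\kappa_L,F_L)$ and $(\kappa_R,F_R)$ satisfy (4). By linearity, $s=s_1+s_2$ on this gap. Here $s_1$ has the end values of $s$ and solves (5) with $F_L=F_R=0$, while $s_2$ has zero end values and solves (5) with $\Delta=0$.

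The slopes of $s_1$ lie between $0$ and $3\Delta/2$. Its Bernstein coefficients therefore lie between its end values, and $s_1\le1$.

For $s_2$, put $\mu=\max(a,-b)$. The corresponding equation of (5) gives $(2+H\kappa)\mu\le2\sqrt3H\kappa$, with $\kappa=\kappa_L$ or $\kappa_R$. By (4), $\mu\le6H/(1+\sqrt3H)$. At relative position $v\in[0,1]$ in the gap,

$$s_2=Hv(1-v)\big[(1-v)a-vb\big]\le\frac{3H^2}{2(1+\sqrt3H)}.$$

The right side increases with $H$. Applying this to $\pm s$ proves the upper bound.

For sharpness, take the knots in the statement. Use the value $1$ at both ends of the long gap, and alternate between $-1$ and $1$ outward. Then (3) becomes

$$\kappa_i=4-\frac4{4+\kappa_{i+1}},\qquad |F_i|=12(1-\theta)+\theta|F_{i+1}|,\qquad \theta\le\tfrac12.$$

Hence $\kappa_L=\kappa_R\to2\sqrt3$ and $F_L=F_R\to-12$. By (5), $a=-b\to6\rho/(1+\sqrt3\rho)$. The midpoint value $1+\rho a/4$ tends to the claimed bound. ∎

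### B. Proof of Theorem 2

We compare the interpolant with an even-degree spline that vanishes at all knots. This spline and the conserved quantity below appear in Shadrin's proof of de Boor's conjecture [8].

The splines of degree $2m$ form a space of dimension $M+2m$. Some nonzero member $\sigma$ therefore vanishes at the interior knots and has $m$-fold zeros at both ends. By propagation and Lemma 1, it has no further zeros, even counting multiplicity. In particular, the normalization $\sigma^{(m)}(t_0)=1$ determines it uniquely. By Cramer's rule in the truncated power basis, its coefficients depend smoothly on the knots.

The function

$$Q=\sum_{l=0}^{2m}(-1)^l\sigma^{(l)}\sigma^{(2m-l)}$$

has derivative $2\sigma\sigma^{(2m+1)}=0$ on each gap. It is continuous at the knots, because $\sigma$ vanishes there. Hence $Q\equiv(-1)^m$. Evaluating $Q$ at $t_M$, and integrating its terms by parts, gives

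$$|\sigma^{(m)}(t_M)|=1,\qquad \int|\sigma^{(m)}|^2=\frac{t_M-t_0}{2m+1}. \tag{6}$$

In particular, the normalization of $|\sigma|$ is symmetric in the two ends.

**Lemma 2.** *Let $M\ge2$, let $s$ be a flat-ended spline of degree $2m-1$, and let $x$ lie inside a gap. Then*

$$|s(x)|\le2m\,|\sigma(x)|\max_{0<k<M}\frac{|s(t_k)|}{|t_k-x|\,|\sigma'(t_k)|}.$$

*Proof.* The leading terms cancel in the polar derivative

$$P(z)=(z-x)\sigma'(z)-2m\sigma(z),$$

so $P$ is a spline of degree $2m-1$. By scaling $s$, it suffices to prove $|s(x)|<|P(x)|$ when $|s(t_k)|<|P(t_k)|$ at all interior knots.

If this fails, then $V=P-cs$ vanishes at $x$ for some $|c|\le1$. Near every knot, including the two ends, $V$ has the sign of $(z-x)\sigma'(z)$. Also, $\sigma'$ has opposite signs near the two ends of each gap. Hence $V$ has a zero inside each of the $M-1$ gaps that do not contain $x$. In the remaining gap it has the same sign near both ends, so it has at least two zeros there. Finally, it has $(m-1)$-fold zeros at $t_0$ and $t_M$. The total is at least $M+2m-1$, which contradicts Lemma 1. ∎

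**Lemma 3.** *Let $x$ lie inside a gap. Then $|\sigma(x)|$ does not decrease when a knot moves away from $x$ without passing another knot, or when a new knot is appended beyond an end.*

*Proof.* Put $w=\partial\sigma/\partial t_k$ and $R=w/\sigma$.

First let $0<k<M$. Then $w$ is a spline of degree $2m$ with a double knot at $t_k$. It vanishes at all other knots, and $w(t_k)=-\sigma'(t_k)$. By the normalization and (6), it has $(m+1)$-fold zeros at both ends. Thus $R$ extends continuously except at $t_k$, vanishes at both ends, and behaves like $1/(t_k-z)$ near $t_k$.

For $c\ne0$, the spline $w-c\sigma$ is nonzero on both end gaps. By propagation it is nonzero on every gap. It has $M+2m-2$ prescribed zeros, so by Lemma 1 the equation $R=c$ has at most two solutions. (A solution at a knot makes that zero double.) If $R(y)<0$ for some $y<t_k$, then $R=R(y)/2$ has two solutions to the left of $t_k$ and one to the right. This is impossible. Hence $R\ge0$ to the left of $t_k$, and by symmetry $R\le0$ to the right.

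Now let $k=M$. Then $w$ has simple knots, and $w^{(l)}(t_M)=-\sigma^{(l+1)}(t_M)$ for $l<m$. Thus $R(t_0)=0$ and $R(z)\to+\infty$ as $z\to t_M$. For $c\ne0$, the spline $w-c\sigma$ again has $M+2m-2$ prescribed zeros, so $R=c$ has at most one solution. Hence $R\ge0$. The case $k=0$ follows by reflection.

Finally, append a knot $t_M+\delta$ and call the resulting spline $\sigma_\delta$. By the previous case, $|\sigma_\delta|$ decreases on $[t_0,t_M]$ as $\delta\downarrow0$. Its signs are fixed, so its polynomial pieces there converge. On the new gap,

$$\sigma_\delta^{(m)}(t_M+y)=O(1)+b_\delta y^m .$$

By (6), $b_\delta\delta^m=O(1)$, so $\sigma_\delta^{(m)}$ is bounded on that gap. Hence $\sigma_\delta^{(l)}(t_M)\to0$ for $l<m$. The limit is therefore $\sigma$, and $|\sigma|\le|\sigma_\delta|$. ∎

**Equal spacings.** Let $\sigma_{i,j}$ be $\pm\sigma$ for the integer knots $-i,\dots,j$, with the sign chosen to be positive on $(0,1)$. By Lemma 3, $|\sigma_{i,j}|$ increases with $i$ and $j$. Its limit as $i,j\to\infty$ is therefore $1$-periodic.

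This limit is finite. Indeed, by (6), for large $r$ some block of $m$ gaps in $[-r,r]$ has $\int|\sigma_{3r,3r}^{(m)}|^2=O(1)$. The block contains $m+1$ zeros, so $\sigma_{3r,3r}$ is bounded there independently of $r$. By translation and Lemma 3, the same bound holds for $\sigma_{r,r}$ on $[0,1]$.

Thus $\sigma_{i,j}$ converges, piece by piece, to a nonzero spline $\varphi$ with $\varphi(z+1)=-\varphi(z)$. Its $2m$th derivative is a square wave, so

$$\varphi(z)=c\sum_{\nu=1,3,5,\dots}\nu^{-2m-1}\sin\nu\pi z,\qquad c>0.$$

With $a=\varphi'(0)$, this series gives $|\varphi(z)|\le a\operatorname{dist}(z,\mathbb Z)$. Also, $a_r=\sigma_{r,r}'(0)$ is positive and increases to $a$.

**General spacings.** Let all gaps have lengths in $[1,\rho]$, and let $d$ be the distance from $x$ to its nearest knot. Keep that knot fixed and move the others away from $x$, outermost first, until all gaps have length $\rho$. Dilating the knots by $\rho$ multiplies $\sigma$ by $\rho^m$, so Lemma 3 gives

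$$|\sigma(x)|\le\rho^m\varphi(d/\rho)\le a\,\rho^{m-1}d. \tag{7}$$

Similarly, shrink all gaps to length $1$ with $t_k$ fixed, and let the evaluation point tend to $t_k$. This gives

$$|\sigma'(t_k)|\ge a_r\quad\text{if }t_k\text{ has at least }r\text{ gaps on each side.} \tag{8}$$

**Periodic splines.** Let $s$ be periodic, with gap lengths in $[1,\rho]$ and $|s(t_k)|\le1$. On an interval of $L$ periods, let $s_L$ be the flat-ended spline that agrees with $s$ at the interior knots.

Fix $r$, and apply Lemma 2 at a point $x$ in the middle third. The knots within $r$ gaps of an end have $|\sigma'(t_k)|\ge a_1$ and $|t_k-x|\to\infty$, so their terms tend to zero. For the other knots, use (7), (8) and $|t_k-x|\ge d$. For large $L$ we obtain

$$|s_L|\le2m\rho^{m-1}a/a_r\quad\text{on the middle third.}$$

By (1), $s-s_L$ minimizes $\int|v^{(m)}|^2$ among functions $v$ that vanish at the interior knots and share the end derivatives of $s$ of orders below $m$. One such $v$ is supported on the two end gaps, so this minimum is bounded independently of $L$. Some block of $m$ periods in the middle third therefore contributes $O(1/L)$ to it.

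That block contains at least $m$ zeros of $s-s_L$, so the maximum of $|s-s_L|$ on it tends to zero. Since $s$ is periodic, $\|s\|_\infty\le2m\rho^{m-1}a/a_r$. Letting $r\to\infty$ completes the proof. ∎

### C. Proof of Proposition 1

Since $\|T\|\ge1$, we may assume $\rho>4m$. Let $B$ be the B-spline of degree $2m-1$ on the given $2m+1$ knots. Then $TB=B$. The mean of $B$ over its support is $1/(2m)$, so $\|B\|_\infty\ge1/(2m)$.

The Cox–de Boor recursion [1, Definition 2] writes $B(z)$ as a sum of at most $2^{2m-1}$ nonzero products. Each factor lies in $[0,1]$ and corresponds to deleting a first or last knot.

If $z$ lies in a unit gap, all knots on the other side of the long gap must be deleted, and there are at least $m$ of them. After each of the first $m-1$ such deletions, the remaining knots still span the long gap. The corresponding factor is therefore at most $m/\rho$. By continuity, $B\le2^{2m-1}(m/\rho)^{m-1}$ at every knot. Dividing the two bounds proves the claim. ∎

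### D. Proof of Theorem 3

The map $F(y)\mapsto z^{2m-1}F(1/z)$ sends splines with integer knots to splines with knots $1/i$. Its weight varies by about $\rho^m$ across our knots. We apply it to a slowly growing spline that vanishes at the integers, cut off at both ends.

Put $n'=\lfloor\sqrt\rho\,n\rfloor$ and $D=\lceil m^{1.7}\rceil$. The gaps have lengths $1/(i(i+1))$ for $n\le i<n'$, so the mesh ratio is at most $\rho$. Below, $m$ is large and implied constants may depend on $\rho$. We write $A\lesssim A'$ for $A\le e^{O(m^{0.8})}A'$.

We use cutoffs obtained by convolving a step with $2m+1$ equal box kernels. Such a cutoff is $C^{2m}$. If it rises from $0$ to $1$ over a length $\ell$, its $k$th derivative is bounded by $(5m/\ell)^k$ for $k\le2m$.

**Lemma 4.** *Let $J=[x-hD/2,\,x+hD/2]$. If $e\in H^m(J)$ has a zero in every closed subinterval of length $h$, then*

$$|e(x)|\lesssim\pi^{-m}h^{m-1/2}\|e^{(m)}\|_{L^2(J)}.$$

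*Proof.* Scale so that $x=0$ and $h=1$. Let $v$ be $e$ times a cutoff that is supported in $J$ and equals $1$ on $[-D/4,D/4]$. By Rolle's theorem, each $e^{(l)}$ with $l<m$ has a zero in $J$. Hence $\|e^{(l)}\|_2\le D^{m-l}\|e^{(m)}\|_2$, and so $\|v^{(m)}\|_2\le(1+D)^m\|e^{(m)}\|_2$.

Put $\kappa=m^{-0.6}$, $W=\operatorname{sech}(\kappa z)$ and $I_l=\int W^2|v^{(l)}|^2$. Outside $[-D/4,D/4]$ we have $W\le2\exp(-m^{1.1}/4)$. It follows that $I_m\le2\|e^{(m)}\|_2^2$.

We may assume $v\not\equiv0$. Put $r_l=(I_l/I_{l-1})^{1/2}$. Wirtinger's inequality between consecutive zeros gives $\pi\|Wv\|_2\le\|(Wv)'\|_2$. Since $|W'|\le\kappa W$, this yields $r_1\ge\pi-\kappa$.

Next, $(W^2)''\le4\kappa^2W^2$, so for $1\le l<m$ integration by parts gives

$$I_l=-\int W^2v^{(l-1)}v^{(l+1)}+\tfrac12\int(W^2)''|v^{(l-1)}|^2\le\sqrt{I_{l-1}I_{l+1}}+2\kappa^2I_{l-1}.$$

Thus $r_{l+1}\ge r_l-2\kappa^2/r_l$. By induction, $r_l\ge\pi-\kappa-m\kappa^2$ for $l\le m$. Multiplying these ratios gives $I_0,I_1\lesssim\pi^{-2m}I_m$. The claim now follows from $e(0)^2\le2\|Wv\|_2\|(Wv)'\|_2$. ∎

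**Step 1: a spline vanishing at the integers.** Let $B$ be the B-spline of degree $2m-1$ with knots $-m,\dots,m$. Its Fourier transform is $\widehat B(\xi)=(2\sin(\xi/2)/\xi)^{2m}$. For $2/m\le\varepsilon\le3/m$, consider Schoenberg's exponential spline [11]

$$E(y)=(\pi/2)^{2m}\sum_{j\in\mathbb Z}(-e^{\varepsilon})^jB(y-j).$$

By Poisson summation, with $\nu$ ranging over all odd integers,

$$E(y)=\cosh^{2m}(\varepsilon/2)\,e^{\varepsilon y}\sum_\nu\frac{e^{\mathrm i\nu\pi y}}{(\nu-\mathrm i\varepsilon/\pi)^{2m}}
=e^{\varepsilon y}\Big[2\cos\Big(\pi y+\frac{2m\varepsilon}\pi\Big)+o(1)\Big]. \tag{9}$$

The error is uniform in $y$ and $\varepsilon$. Since $4/\pi<\pi/2<6/\pi$, we can choose $\varepsilon$ so that $E(0)=0$. As $E(y+1)=-e^\varepsilon E(y)$, the spline $E$ then vanishes at all integers. By (9),

$$|E(y)|\ge e^{\varepsilon y}\ \text{ at half-integers},\qquad |E^{(l)}(y)|\le C\pi^le^{\varepsilon y}\ \text{ for }l\le2m-1. \tag{10}$$

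For $l\le2m-2$ the second bound follows by termwise differentiation. For $l=2m-1$, take differences of the piecewise linear function $E^{(2m-2)}$.

**Step 2: truncation near $n'$.** Let $b=n'-3D$, let $Y$ have the binomial distribution $\mathrm{Bin}(D,\frac12)$, and put $c_j=\Pr(b+Y\ge j)$. Define

$$F(y)=(\pi/2)^{2m}\sum_jc_j(-e^\varepsilon)^jB(y-j).$$

This spline equals $E$ for $y\le b-m$ and vanishes for $y\ge b+D+m$. At an integer $k$,

$$F(k)=(\pi/2)^{2m}(-e^\varepsilon)^k(c*\gamma)_k,\qquad \gamma_j=(-e^\varepsilon)^{-j}B(j).$$

The differences $c_j-c_{j+1}$ are binomial probabilities. By Fourier inversion, consecutive differences of $c*\gamma$ are therefore bounded by

$$\sup_{|\xi|\le\pi}\cos^D(\xi/2)\,|\widehat\gamma(\xi)|,\qquad \widehat\gamma(\xi)=\sum_{\nu\text{ odd}}\widehat B(\nu\pi+\xi-\mathrm i\varepsilon).$$

For $|\xi|\le m^{-0.2}$, the series gives $|\widehat\gamma(\xi)|\lesssim(2/\pi)^{2m}$. For the remaining $\xi$, we have $\cos^D(\xi/2)\le\exp(-m^{1.3}/8)$ and $|\widehat\gamma(\xi)|\le\sum_j|\gamma_j|\le e^3$. Summing at most $D+2m$ differences yields

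$$|F(k)|\lesssim e^{\varepsilon n'}\quad\text{for integers }b-m\le k\le b+D+m. \tag{11}$$

At all other integers, $F(k)=0$.

**Step 3: the test function.** Let $\chi$ be a cutoff that rises from $0$ to $1$ on $[n+2D,n+3D]$, and put

$$g(z)=z^{2m-1}(\chi F)(1/z).$$

This function is supported strictly inside $[1/n',1/n]$. By (11), and because $\varepsilon n'=O(m^{0.9})$,

$$\max_k|g(t_k)|\le(n')^{-2m}e^{O(m^{0.9})}. \tag{12}$$

Between knots we have the classical identity

$$g^{(2m)}(1/y)=y^{2m+1}(\chi F)^{(2m)}(y),$$

which can be checked on monomials. The right side vanishes unless $y\in[n+2D,n+3D]$. On that interval, Leibniz's rule and (10) give

$$|g^{(2m)}(1/y)|\le Cy^{2m+1}(\pi+5m/D)^{2m}e^{\varepsilon y}\lesssim(\pi n)^{2m}e^{\varepsilon n}. \tag{13}$$

Here we used $mD/n=O(m^{0.8})$ and $\varepsilon D=O(m^{0.7})$.

**Step 4: the interpolation error.** Put $r=g-Tg$. For $n+2D\le y\le n'-2D$, Lemma 4 with $h=(y-D-1)^{-2}$ gives

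$$|r(1/y)|\lesssim\pi^{-m}y^{-2m}\|r^{(m)}\|_2. \tag{14}$$

For either end condition, (1) and integration by parts give

$$\|r^{(m)}\|_2^2=\int g^{(m)}r^{(m)}=(-1)^m\int g^{(2m)}r .$$

The jumps of $g^{(2m-1)}$ contribute nothing, since they occur at knots, where $r=0$. Inserting (13) and (14) yields $\|r^{(m)}\|_2\lesssim\pi^me^{\varepsilon n}$. Using (14) once more,

$$|r(1/y)|\lesssim y^{-2m}e^{\varepsilon n}.$$

Let $y_*$ be a half-integer nearest to $n+m^{1.85}$. There $\chi F=E$, so $|g(1/y_*)|\ge y_*^{-2m}e^{\varepsilon y_*}$ by (10). Since $\varepsilon(y_*-n)\ge m^{0.85}$, this dominates $|r(1/y_*)|$, and hence $|Tg(1/y_*)|\ge y_*^{-2m}$. Dividing by (12),

$$\|T\|\ge(n'/y_*)^{2m}e^{-O(m^{0.9})}=\rho^me^{-O(m^{0.95})}.\qquad∎$$
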